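# Stochastic Momentum Beyond the √n Barrier: Sharp Step Sizes and Almost Sure Acceleration for Sampling Kaczmarz Motzkin Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Stochastic-Momentum Sampling Kaczmarz Motzkin* (SSKM) method of Morshed and Noor-E-Alam solves *Linear Feasibility* (LF) problems in $n$ variables by applying a heavy ball term of weight $\gamma$ to one random coordinate. On average this imitates ordinary momentum $\gamma/n$. Yet the known guarantees need $\gamma<\sqrt n$, where the imitated momentum is negligible. We determine what happens for larger $\gamma$. Write $\gamma=n^{1/\alpha}$ with $1<\alpha<2$, and let $\mu$ be the error bound constant of the system. We prove that SSKM converges linearly in expected distance on every consistent system for step sizes up to order $\mu^{(2-\alpha)/(2\alpha-2)}$. This order is sharp, and no step size works for $\gamma\ge n$. Above the threshold, on systems of equations with one small singular value, the expected error grows exponentially, but for suitable parameters the error tends to zero almost surely at an *accelerated* rate. SSKM then needs $O(\mu^{-3/4})$ iterations per digit with high probability, and nearly $\mu^{-1/2}$ on planar or symmetric systems. Exact heavy ball momentum needs $\Omega(\mu^{-1})$ iterations on the same systems, throughout its standard parameter range.

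**Keywords:** Kaczmarz Method · Linear Feasibility · Stochastic Momentum · Heavy Tails · Almost Sure Acceleration

## 1 Introduction

This paper concerns row-action methods for finding a solution of
$$Ax\le b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m. \tag{1}$$

The relaxation method of Agmon [1] and of Motzkin and Schoenberg [17] corrects one violated inequality at a time. Strohmer and Vershynin [19] proved a linear rate for random row selection in the case of equations, and Leventhal and Lewis [12] did so for inequalities. De Loera *et al.* [7] joined random and greedy selection in the *Sampling Kaczmarz Motzkin* (SKM) method. Morshed and Noor-E-Alam [16] then added Polyak's heavy ball term [18] and obtained the *Momentum SKM* (MSKM) method.

A heavy ball step changes all $n$ coordinates, which is costly when the rows are sparse. Loizou and Richtárik [14] therefore proposed *stochastic momentum*, which keeps one random coordinate of the heavy ball term. The SSKM method of [16] brings this device to problem (1).

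With weight $\gamma$, stochastic momentum is an unbiased estimate of ordinary momentum with weight $\gamma/n$. The weights that perform well in the experiments of [16] are constants such as $0.1$ or $0.5$, so one would like $\gamma$ to be proportional to $n$. However, every theorem on SSKM in [16] requires $\gamma<\sqrt n$. This leads to our question:

> *What does stochastic momentum do when $\sqrt n<\gamma<n$? Does it converge, and does it behave like the heavy ball that it imitates?*

We have not found this range studied. We show that the method converges there and find the exact order of the admissible step sizes. We also show that it can be polynomially faster than the method it was designed to approximate.

**Outline.** Section 2 reviews the methods and summarizes the results. Section 3 fixes the setting. Section 4 explains the mechanism and states the theorems, and Section 5 lists open problems. Appendix 1 collects standard facts. Appendices 2 and 3 contain the proofs.

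**Notation.** The rows of $A$ are $a_i^T$. The feasible region is $P$, the projection onto it is $\mathcal P$, and $d(x,P)=\|x-\mathcal P(x)\|$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$ norm. We put $y^\pm=\max\{\pm y,0\}$ and $\Pi_j=e_je_j^T$. Expectation conditional on all choices made before iteration $k$ is denoted by $\mathbb E_k$.

## 2 Momentum in Kaczmarz Type Methods & Our Contributions

**Sampling Kaczmarz Motzkin (SKM).** At iteration $k$ the method draws a uniformly random set $\tau_k$ of $\beta$ rows and selects a row $i^*\in\tau_k$ with largest residual. For unit rows it sets
$$x_{k+1}=x_k-\delta g_k,\qquad g_k=(a_{i^*}^Tx_k-b_{i^*})^+a_{i^*}.$$
The choice $\beta=1$ gives randomized Kaczmarz, and $\beta=m$ gives Motzkin's method.

**Heavy ball momentum.** The MSKM update is
$$x_{k+1}=x_k-\delta g_k+\gamma(x_k-x_{k-1}). \tag{2}$$
All parameter pairs covered by the theorems of [16] satisfy $\delta\le2(1-\gamma)$. For equations, accelerated rates are known for a Nesterov type scheme (Liu and Wright [13]) and for classical momentum with minibatches [6, 8]. Alderman *et al.* [2] use a smoothed momentum to speed up the expected signed error along a singular vector. Their basic test matrices have one small singular value, and we study the same kind of matrix.

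**Stochastic momentum.** The SSKM update is
$$x_{k+1}=x_k-\delta g_k+\gamma\,\Pi_{j_k}(x_k-x_{k-1}), \tag{3}$$
where the indices $j_k$ are independent and uniform on $\{1,\dots,n\}$. In [14, 16] the purpose of this update is a cheaper iteration, and the added noise is a cost. Both analyses rest on second moments, which cannot reach much past $\sqrt n$. Indeed, taking the variance over $j_k$ in (3) gives
$$\mathbb E\|x_{k+1}-x_k\|^2\ \ge\ \frac{\gamma^2(n-1)}{n^2}\,\mathbb E\|x_k-x_{k-1}\|^2 .$$

**Acceleration by randomness.** It is classical that multiplicative noise can stabilize the paths of a linear system [4]. It is also known to produce heavy tails in stochastic gradient descent [10]. The closest optimization result in spirit is that of Altschuler and Parrilo [3], who prove almost sure acceleration of gradient descent on separable functions with a specially designed random step size. In (3) the parameters are constant, the random matrices do not commute, and the long steps come from chance repetitions of a coordinate.

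### 2.1 Summary of Our Contributions

**Linear rate for every $\gamma<n$.** Theorem 4.1 gives an explicit step size and an explicit linear rate for every consistent system and every sample size.

**Sharp step size threshold.** Theorem 4.2 shows that this step size has the right order in the error bound constant $\mu$, and that the endpoint $\gamma=n$ is exact. Table 1 displays the result.

**Almost sure acceleration.** Theorem 4.4 shows that larger step sizes accelerate SSKM on systems with one small singular value. Theorem 4.6 shows that SKM and MSKM with $\delta\le 2(1-\gamma)$ do not accelerate there. To our knowledge, this is the first proof that stochastic momentum can lower the order of the iteration count.

*Table 1. Step sizes that guarantee $\mathbb E[d(x_k,P)]\to0$, for fixed $n,\gamma$ and $\mu\to0$.*

| Momentum | Largest guaranteed step size | Source |
|---|---|---|
| $\gamma<\sqrt n$ | at least a constant | [16]; also Theorem 4.1 |
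| $\gamma=\sqrt n$ | $\Omega(\log^{-2}(1/\mu))$ | Theorem 4.1 |
| $\gamma=n^{1/\alpha}$, $1<\alpha<2$ | $\Theta\big(\mu^{(2-\alpha)/(2\alpha-2)}\big)$ | Corollary 4.3 |
| $\gamma\ge n$ | none | Theorem 4.2 |

## 3 Technical Tools

**Assumptions.** Throughout, $n\ge2$, the system (1) is consistent, and $\|a_i\|=1$ for all $i$.

**Expectation.** With $\tau$ a uniformly random set of $\beta$ rows, define
$$f(x)=\tfrac12\,\mathbb E\Big[\max_{i\in\tau}\big|(a_i^Tx-b_i)^+\big|^2\Big],\qquad \mu=\inf_{x\notin P}\frac{2f(x)}{d(x,P)^2}. \tag{4}$$
The function $f$ is the one used in [16], and $\mathbb E_k\|g_k\|^2=2f(x_k)$. Hoffman's bound $d(x,P)\le L\|(Ax-b)^+\|$ [11] gives $1/(mL^2)\le\mu\le1$.

**Parameters.** We put $\rho=\gamma/n$. When $\sqrt n<\gamma<n$ we also put
$$\alpha=\frac{\log n}{\log\gamma}\in(1,2),\qquad \nu=\frac{2-\alpha}{2\alpha-2},\qquad h=\delta\sqrt\mu . \tag{5}$$

**Systems with one small singular value.** Call (1) *paired* if it arises from a system of equations with a unique solution $x^*$ by writing each equation as two opposite inequalities. On paired systems we always take $\beta=1$. Then
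$$2f(x)=(x-x^*)^TW(x-x^*),\qquad W=\frac{A^TA}{2m},$$
so $\mu$ is the smallest eigenvalue of $W$. Let $q$ be a corresponding unit eigenvector.

For $\sigma>0$, the class $\mathcal A(m,n,\sigma)$ consists of the paired $m\times n$ systems such that

- the other $n-1$ eigenvalues of $W$ are at least $\sigma$, and
- $|q_j|\ge\sigma$ for every $j$.

Such a system is *symmetric* if the reflection $I-2qq^T$ permutes its rows.

For an example, let $q=n^{-1/2}(1,\dots,1)^T$ and let $p_1,\dots,p_{n-1}$ be an orthonormal basis of $q^\perp$. Take $b=0$ and the $4(n-1)$ rows
$$\pm\sqrt{1-2\mu}\;p_i\ \pm\ \sqrt{2\mu}\;q . \tag{6}$$
Here $W=\mu qq^T+\frac{1-2\mu}{2(n-1)}(I-qq^T)$. For every small $\mu$ this system is symmetric and belongs to $\mathcal A(4n-4,n,1/(4n))$.

## 4 The SSKM Method with Large Momentum

We use the algorithm of [16] without modification and only enlarge its parameter range.

> **Algorithm 1 (SSKM).** Set $x_1=x_0$. For $k=1,2,\dots$:
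>
> 1. Draw $\tau_k$ and compute $g_k$.
> 2. Independently draw $j_k$ uniformly from $\{1,\dots,n\}$.
> 3. Compute $x_{k+1}$ from (3).

### 4.1 Geometric Interpretation

This subsection is informal and is not used in the proofs.

A run of $N$ equal indices $j_k$ has probability of order $n^{-N}$, and it multiplies one coordinate of a projection step by about $\gamma^N$. This is the payoff of a St. Petersburg game with tail index $\alpha$. Its variance is infinite for $\gamma\ge\sqrt n$, and its mean is infinite for $\gamma\ge n$.

Suppose that the error is $wq$, where $q$ is the slow direction. A projection step has length about $h|w|$. It is almost orthogonal to $q$, so it removes only a fraction $\delta\mu$ of the error. A single coordinate of that step, however, is far from orthogonal to $q$. About once in $h^{-\alpha}$ iterations, a run is long enough to multiply $w$ by a random factor $1+D$ with $D$ centered and of order one.

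The two rates $\delta\mu$ and $h^\alpha$ agree when $\delta=\mu^\nu$. For smaller $\delta$ the projections dominate, and for larger $\delta$ the runs do. In the second case $\mathbb E|1+D|>1$ drives the expected error up. If also $\mathbb E\log|1+D|<0$, almost every path goes to zero at rate $h^\alpha$.

### 4.2 Convergence Results for the SSKM Algorithm

**Theorem 4.1.** *Let $0<\gamma<n$ and $s=\gamma/\sqrt n$. If $s<1$, put $\ell=\infty$. Otherwise let $\ell$ be the least integer with $\rho^{\ell+1}\le\frac18\sqrt{\mu/n}$. Put $H=\sum_{l=0}^{\ell}s^l$, and suppose that*
$$0<\delta\le\frac{1-\rho}{4H^2}.$$
*Then for every consistent system, every $\beta$ and every $x_0$,*
$$\mathbb E[d(x_{k+1},P)]\le2\Big(1-\frac{\delta\mu}{8}\Big)^{k}d(x_0,P).$$
*Moreover, $x_k$ converges almost surely to a point of $P$.*

*Proof.* See Appendix 2. ∎

For the converse we fix $0<\eta<\nu$ and consider step sizes in the window
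$$K\mu^\nu\le\delta\le\mu^\eta. \tag{7}$$

**Theorem 4.2.**

1. *Fix $m,n,\sigma$, a momentum $\sqrt n<\gamma<n$, and $0<\eta<\nu$. There are $K,c,\mu_0>0$ such that, for every system in $\mathcal A(m,n,\sigma)$ with $\mu\le\mu_0$ and every $\delta$ satisfying (7),*
$$\limsup_{k\to\infty}\frac1k\log\mathbb E[d(x_k,P)]\ge c\,(\delta\sqrt\mu)^\alpha$$
*for all $x_0$ outside a proper affine subspace.*
2. *If $\gamma\ge n$, then on every paired system and for every $\delta>0$, the iterates started at $x^*+q$ satisfy $\mathbb E[d(x_k,P)]\not\to0$.*

*Proof.* See Appendix 3. ∎

Let $\delta^*(\mu)$ be the supremum of those $\bar\delta$ for which $\mathbb E[d(x_k,P)]\to0$ whenever $0<\delta\le\bar\delta$, for all starting points and all systems and sample sizes with constant $\mu$.

**Corollary 4.3.** *For fixed $n$ and $\sqrt n<\gamma<n$, we have $\delta^*(\mu)=\Theta(\mu^\nu)$ as $\mu\to0$. Explicitly,*
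$$\delta^*(\mu)\ge\frac14\Big(1-\frac\gamma n\Big)\Big(1-\frac{\sqrt n}\gamma\Big)^2\Big(\frac{\mu}{64n}\Big)^{\nu}.$$

*Proof.* Minimality of $\ell$ gives $\rho^{-2\ell}<64n/\mu$. Since $s=\rho^{-\nu}$, we get $s^{2\ell}<(64n/\mu)^\nu$. Also $H\le s^\ell/(1-1/s)$, so Theorem 4.1 gives the lower bound. Theorem 4.2, applied to (6) with $\eta=\nu/2$, gives $\delta^*(\mu)\le K\mu^\nu$ for small $\mu$. ∎

### 4.3 Acceleration Results for the SSKM Algorithm

The next theorem concerns the same window in which the expected error diverges.

**Theorem 4.4.** *Fix $m,n,\sigma$, a momentum $\sqrt n<\gamma<n$, and $0<\eta<\nu$. Assume that*
$$(n-1)^{1-\alpha}+\cos\pi\alpha>0, \tag{8}$$
*or else restrict attention to symmetric systems. There are $K,C,c,\mu_0>0$ and $r\in(0,1)$ such that the following holds for every system in $\mathcal A(m,n,\sigma)$ with $\mu\le\mu_0$.*

1. *In every interval $[\delta_0,\gamma\delta_0]$ contained in the window (7), a fraction at least $c$ of the step sizes, measured by $d\delta/\delta$, satisfy*
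$$\mathbb E[d(x_k,P)^r]\le C\exp\big(-c\,(\delta\sqrt\mu)^\alpha k\big)\,d(x_0,P)^r\quad\text{for all }k\text{ and }x_0. \tag{9}$$
*For these step sizes, $\limsup_k\frac1k\log d(x_k,P)\le-c(\delta\sqrt\mu)^\alpha$ almost surely.*
2. *There is $\alpha_0<2$, depending only on $m,n,\sigma$, such that if $\alpha>\alpha_0$, then (9) holds for every $\delta$ in the window.*

*Proof.* See Appendix 3. ∎

**Corollary 4.5.** *Fix $m,n,\sigma$. There are $\gamma$ and $C$ such that every system in $\mathcal A(m,n,\sigma)$ with sufficiently small $\mu$ admits a step size for which*
$$\mathbb P\big(d(x_k,P)\le\varepsilon\,d(x_0,P)\big)\ge1-\varepsilon\qquad\text{whenever}\quad k\ge C\mu^{-3/4}\log(2/\varepsilon),$$
*for all $x_0$ and $0<\varepsilon<1$. If $n=2$, or for symmetric systems, the exponent $3/4$ can be replaced by any fixed number larger than $1/2$.*

*Proof.* Condition (8) holds at $\alpha=3/2$, hence also at some $\alpha<3/2$. Choose $\eta<\nu$ with $\alpha(\frac12+\eta)\le\frac34$, and take $\delta\in[\mu^\eta/\gamma,\mu^\eta]$ from Theorem 4.4. Then apply Markov's inequality to (9). For $n=2$, condition (8) holds for all $\alpha\in(1,2)$, and for symmetric systems it is not needed. In those cases take $\alpha$ close to $1$ and $\eta$ close to $0$. ∎

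Exact momentum gives no such gain.

**Theorem 4.6.** *Run MSKM (2) on a paired system from $x_0=x_1=x^*+q$, with any $0\le\gamma<1$ and $0<\delta\le2(1-\gamma)$. Then*
$$\mathbb P\big(d(x_k,P)\le\tfrac12d(x_0,P)\big)\le24\,\mu k .$$

*Proof.* See Appendix 3. ∎

**Remark 4.7.** On a paired system, SSKM with parameters $(\delta,\gamma)$ and MSKM with parameters $(\delta,\gamma/n)$ have the same expected iterates. For the parameters of Corollary 4.5, Theorem 4.6 applies to the second method. The speedup therefore comes entirely from the noise of coordinate sampling.

**Remark 4.8.** The results also hold for the Kaczmarz method with stochastic momentum for equations [14]. In Appendix 3 one takes $G_k=a_ia_i^T$ with $i$ uniform and $W=A^TA/m$, and nothing else changes.

**Remark 4.9.** Theorem 4.2(1) and Theorem 4.4 are asymptotic in $\mu$, with constants depending on $m,n,\sigma$. They do not improve on the $\mu^{-1/2}$ rate of the Nesterov type method in [13], and we make no claim about practical running times.

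## 5 Conclusion

Stochastic momentum converges in expected distance up to $\gamma=n$. Between $\sqrt n$ and $n$ the admissible step size has exact order $\mu^\nu$. Above this threshold, on systems with one small singular value, the method is governed by rare long runs of one coordinate, and these runs can accelerate it. Three questions remain open.

**Several slow directions.** The proof of Theorem 4.4 uses that the slow error is a scalar. With several small singular values we expect that the runs can cause almost sure divergence, but we have not proved this.

**The endpoint $\gamma=\sqrt n$.** We do not know the exact order of $\delta^*(\mu)$ there.

**Choice of step size.** The leading term in our analysis is periodic in $\log\delta$. Varying $\delta$ slowly over one period might remove the selection needed in Theorem 4.4(1).

## Appendix 1

The first lemma follows directly from the definitions.

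**Lemma A.1.** *For $\bar x\in P$ we have $\langle g_k,x_k-\bar x\rangle\ge\|g_k\|^2$. For a fixed vector $v$, a uniform index $j$ and $p\ge1$,*
$$\mathbb E[\gamma\Pi_jv]=\rho v,\qquad \mathbb E\|\gamma\Pi_jv\|_p^p=\frac{\gamma^p}{n}\|v\|_p^p .$$

**Lemma A.2** (von Bahr and Esseen [5]). *If $\xi_1,\dots,\xi_k$ are real martingale differences and $1\le p\le2$, then $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$.*

Applied to each coordinate, this gives the same bound in $\mathbb R^n$ with a constant depending on $n$.

**Lemma A.3.** *For $1<\alpha<2$ and $J=\pi/(\alpha|\sin\pi\alpha|)$,*
$$\int_0^\infty\frac{\log(1+y)-y}{y^{\alpha+1}}\,dy=-J,\qquad \int_0^\infty\frac{\log|1-y|+y}{y^{\alpha+1}}\,dy=-J\cos\pi\alpha .$$

*Proof.* Integrate by parts. Then use, with $a=2-\alpha$, Euler's formulas $\int_0^\infty\frac{y^{a-1}}{1+y}dy=\frac{\pi}{\sin\pi a}$ and $\mathrm{p.v.}\!\int_0^\infty\frac{y^{a-1}}{1-y}dy=\pi\cot\pi a$. ∎

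## Appendix 2

### Proof of Theorem 4.1

We sort the contributions to the momentum by age. Those of age at most $\ell$ are controlled in mean square, and the older ones in mean. The auxiliary point $z_k$ below is a truncated version of the one used in [9, 16].

**Step 1: decomposition by age.** Put $g_0^l=0$ for all $l$. For $k\ge1$ put $g_k^0=g_k$ and $g_k^{l+1}=\gamma\Pi_{j_k}g_{k-1}^l$. Then $x_{k+1}=x_k-\delta\sum_{l\ge0}g_k^l$, and the sum is finite.

Let $\theta_l=\sum_{i=1}^{\ell-l}\rho^i$, so that $\theta_l=\rho(1+\theta_{l+1})$ for $l<\ell$. Let $\lambda=\delta(1+\theta_0)$. The hypothesis gives $\delta\le\lambda\le1/(4H^2)\le1/4$. Define
$$y_k=\delta\sum_{l<\ell}(1+\theta_{l+1})g_{k-1}^l,\qquad z_k=x_k-\rho y_k,\qquad o_k=\delta\sum_{l>\ell}g_k^l .$$
Substitution gives
$$z_{k+1}=\tilde z_{k+1}-o_k,\qquad \tilde z_{k+1}=z_k-\lambda g_k-(\gamma\Pi_{j_k}-\rho I)y_k. \tag{10}$$

**Step 2: the young part.** Write $\phi_k=\sqrt{2f(x_k)}$ and $H_i=\sum_{l=0}^is^l$, so that $sH_{i-1}=H_i-1$. Note that $\ell\ge1$, since $s\ge1$ implies $\rho\ge n^{-1/2}$. Set
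$$B_k=\lambda^2s^2H_{\ell-1}\sum_{l<\ell}s^{-l}\|g_{k-1}^l\|^2,\qquad M_k=\lambda^2s^2H_{\ell-1}\sum_{l<\ell}s^{-l}H_{\ell-1-l}\|g_{k-1}^l\|^2 .$$
Then $B_k\le M_k\le HB_k$. The Cauchy–Schwarz inequality gives $s^2\|y_k\|^2\le B_k$. Since $\rho^2=s^2/n$, it follows that $\|x_k-z_k\|^2\le B_k/2$. Lemma A.1 with $p=2$ gives
$$\mathbb E_kM_{k+1}=M_k-B_k+\lambda^2(H-1)^2\phi_k^2\le M_k-B_k+\tfrac\lambda4\phi_k^2. \tag{11}$$

The last term in (10) is centered given the past and $\tau_k$, and its second moment is at most $s^2\|y_k\|^2$. Comparing with $\mathcal P(z_k)$ and using Lemma A.1, we get
$$\begin{aligned}\mathbb E_k[d(\tilde z_{k+1},P)^2]&\le d(z_k,P)^2-(2\lambda-\lambda^2)\phi_k^2+2\lambda\phi_k\|x_k-z_k\|+B_k\\&\le d(z_k,P)^2-\tfrac32\lambda\phi_k^2+\tfrac32B_k.\end{aligned} \tag{12}$$
The second line uses $2\lambda\phi_k\|x_k-z_k\|\le\frac\lambda4\phi_k^2+4\lambda\|x_k-z_k\|^2$ and $\lambda\le\frac14$.

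Let $V_k=(d(z_k,P)^2+2M_k)^{1/2}$, and define $\tilde V_{k+1}$ in the same way with $\tilde z_{k+1}$ in place of $z_{k+1}$. By (11) and (12),
$$\mathbb E_k\tilde V_{k+1}^2\le V_k^2-\Delta_k,\qquad \Delta_k=\lambda\phi_k^2+\tfrac12B_k .$$

**Step 3: passing to first moments.** By (4), $V_k^2\le2\phi_k^2/\mu+3HB_k$. Hence $\Delta_k\ge\frac12\lambda\mu V_k^2$. When $V_k>0$, this gives both
$$\Delta_k/V_k\ge\tfrac12\lambda\mu V_k\qquad\text{and}\qquad \Delta_k/V_k\ge\lambda\sqrt{\mu/2}\;\phi_k .$$
Jensen's inequality gives $\mathbb E_k\tilde V_{k+1}\le V_k-\Delta_k/(2V_k)$, and we have $V_{k+1}\le\tilde V_{k+1}+\|o_k\|$. Averaging the two lower bounds, we obtain with $\omega=1-\lambda\mu/8$
$$\mathbb EV_{k+1}\le\omega\,\mathbb EV_k-\tfrac16\lambda\sqrt\mu\;\mathbb E\phi_k+\mathbb E\|o_k\|. \tag{13}$$
The case $V_k=0$ is included, because then $\Delta_k=0$ and $\tilde V_{k+1}=0$.

**Step 4: the old part.** If $\ell=\infty$, then $o_k=0$. Suppose that $\ell<\infty$. For $l<k$, Lemma A.1 with $p=1$ gives
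$$\mathbb E\|g_k^l\|\le\mathbb E\|g_k^l\|_1=\rho^l\,\mathbb E\|g_{k-l}\|_1\le\sqrt n\,\rho^l\,\mathbb E\phi_{k-l}. \tag{14}$$
Since $s\ge1$ and $\rho^{\ell+1}\le\frac18$, we have $H\ge\ell+1\ge1+\theta_0\ge\frac7{8(1-\rho)}$. Also $1-\omega\le1/(32H)$. Therefore
$$\delta\le\tfrac87\lambda(1-\rho),\qquad \omega^\ell\ge\tfrac{31}{32},\qquad \omega-\rho\ge\tfrac{27}{28}(1-\rho).$$
These bounds give
$$\delta\sqrt n\sum_{l>\ell}\Big(\frac\rho\omega\Big)^l=\frac{\delta\sqrt n\,\rho^{\ell+1}}{\omega^\ell(\omega-\rho)}\le\frac17\cdot\frac{32}{31}\cdot\frac{28}{27}\,\lambda\sqrt\mu<\frac{\lambda\sqrt\mu}6. \tag{15}$$

Multiply (13) by $\omega^{-k}$ and sum over the iterations. By (14) and (15), the total coefficient of each $\mathbb E\phi_i$ is nonpositive. Thus, for finite or infinite $\ell$,
$$\mathbb EV_{k+1}\le\omega^kV_1=\omega^kd(x_0,P).$$
Since $d(x_k,P)\le d(z_k,P)+\sqrt{M_k/2}\le2V_k$ and $\lambda\ge\delta$, the rate follows.

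Finally, (14) holds for every $\gamma$, and $\phi_k\le d(x_k,P)$. Hence $\sum_k\mathbb E\|x_{k+1}-x_k\|<\infty$. So $x_k$ converges almost surely, and the limit lies in $P$. ∎

## Appendix 3

All systems in this appendix are paired. We translate so that $x^*=0$, and hence $d(x,P)=\|x\|$.

If an equation has a nonzero residual, exactly one of its two inequalities is violated. The iterates of either method therefore have the same law as those obtained with
$$g_k=G_kx_k .$$
Here the $G_k$ are independent of each other and of the $j_k$. Each equals $0$ with probability $1/2$, and otherwise equals $a_ia_i^T$ with $i$ uniform. We work with this linear recursion. The $G_k$ are orthogonal projections, and
$$\mathbb EG_k=W,\qquad \mathbb E\|G_kq\|^2=\mu,\qquad \|G_kq\|^2\le2m\mu. \tag{16}$$
Write $v_k=x_k-x_{k-1}$.

### Proof of Theorem 4.2(2)

The means $\bar w_k=q^T\mathbb Ex_k$ satisfy $\bar w_{k+1}=(1+\rho-\delta\mu)\bar w_k-\rho\bar w_{k-1}$ with $\bar w_0=\bar w_1=1$. By induction,
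$$\bar w_k^2-\bar w_{k+1}\bar w_{k-1}=\rho^{k-1}\delta\mu .$$
For $\rho\ge1$ this rules out $\bar w_k\to0$. ∎

### Proof of Theorem 4.6

Put $\vartheta=\gamma/(1-\gamma)$, $\lambda=\delta/(1-\gamma)\le2$ and $z_k=x_k+\vartheta v_k$. Then $z_{k+1}=z_k-\lambda G_kx_k$. As in the Cesàro argument of [16], convexity of $f$ gives
$$\mathbb E_k\|z_{k+1}\|^2\le\|z_k\|^2-2\lambda(2-\lambda)f(x_k)-2\lambda\vartheta\big(f(x_k)-f(x_{k-1})\big).$$
Summing yields $\mathbb E\|z_k\|^2\le1+\lambda\vartheta\mu$.

Let $\bar w_k=q^T\mathbb Ex_k$ and $\Delta_k=\bar w_k-\bar w_{k-1}$. Then $\Delta_{k+1}=\gamma\Delta_k-\delta\mu\bar w_k$, so
$$\delta\mu(\bar w_{k+1}^2-\bar w_k^2)=2\gamma\Delta_k\Delta_{k+1}-(2-\delta\mu)\Delta_{k+1}^2\le\gamma\Delta_k^2-\gamma\Delta_{k+1}^2 .$$
Hence $|\bar w_k|\le1$, and so $q^T\mathbb Ez_k\ge1-\lambda\mu k$. It follows that $\mathbb E\|z_k-q\|^2\le\lambda\mu(\vartheta+2k)$.

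Now $x_k-q=\sum_{i=1}^k(1-\gamma)\gamma^{k-i}(z_i-q)$, and the weights sum to at most $\min\{1,k(1-\gamma)\}$. Therefore $\mathbb E\|x_k-q\|^2\le3\lambda\mu k\le6\mu k$. Since $\|x_k\|\le\frac12$ forces $\|x_k-q\|\ge\frac12$, Markov's inequality finishes the proof. ∎

### One block of SSKM iterations

From now on $\sqrt n<\gamma<n$, the system lies in $\mathcal A(m,n,\sigma)$, and $\mu^\nu\le\delta\le\mu^\eta$. The positive constants $c,C$ depend only on $m,n,\sigma,\gamma,\eta$ and on any test function in use. The symbol $o(\cdot)$ refers to $\mu\to0$, uniformly in the system and in $\delta$. We always take $\mu$ small enough.

Define a block length $T$ and two ratios by
$$T=\lceil\delta^{(\alpha-1)/2}h^{-\alpha}\rceil,\qquad t=Th^\alpha,\qquad \chi=\frac{\delta\mu}{h^\alpha}=\Big(\frac{\mu^\nu}\delta\Big)^{\alpha-1}\le1 .$$
In the window (7) we have $\chi\le K^{1-\alpha}$. The definitions give $t\sim\delta^{(\alpha-1)/2}\to0$ and
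$$\delta\le t^2,\qquad \sqrt\mu\le t^2,\qquad T\delta\mu=\chi t,\qquad T\delta\ge\mu^{-1/2}. \tag{17}$$

For $1<p<\alpha$ put $\Theta=T^{1/p}h=(th^{p-\alpha})^{1/p}\ge t$. Because $\delta\le\mu^\eta$, we have $h\ge t^{C_0}$ for a constant $C_0$. So $\Theta\le t^{(1-C_0(\alpha-p))/p}$, and this exponent tends to $1/\alpha$ as $p\uparrow\alpha$. Both $2/\alpha$ and $1/\alpha+2(1-1/\alpha)$ exceed $1$. We may therefore fix $p$ so that
$$\Theta\big(\Theta+\delta^{1-1/p}\big)=o(t). \tag{18}$$

Write $|U|_p=(\mathbb E\|U\|^p)^{1/p}$ and $\varrho=\gamma n^{-1/p}<1$. By Lemma A.1, for $U$ independent of the displayed indices,
$$\big|\gamma^l\Pi_{j_{k+l}}\cdots\Pi_{j_{k+1}}U\big|_p\le\sqrt n\,\varrho^l\,|U|_p. \tag{19}$$

Put $\theta=\rho/(1-\rho)$ and $\lambda=(1+\theta)\delta$, and decompose
$$z_k=x_k+\theta v_k=w_kq+u_k,\qquad u_k\perp q.$$
Since $(1+\theta)\gamma=n\theta$, the recursion becomes
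$$v_{k+1}=-\delta g_k+\gamma\Pi_{j_k}v_k,\qquad z_{k+1}=z_k-\lambda g_k+\xi_k,\qquad \xi_k=\theta(n\Pi_{j_k}-I)v_k, \tag{20}$$
where $\mathbb E_k\xi_k=0$. To allow restarting at the end of a block, we admit any deterministic initial state $(x_1,v_1)$.

**Lemma A.4.** *Suppose that $|w_1|\le1$ and $y:=\|u_1\|+\|v_1\|\le1$. Put $\omega=1-\delta\sigma/2$ and $S_k=y\omega^{k-1}+\sqrt\mu$. For $1\le k\le T+1$,*
$$|g_k|_p\le CS_k,\qquad |u_k|_p+|v_k|_p\le Cy\omega^{k-1}+C\delta^{1-1/p}S_k,\qquad |w_k-w_1|_p\le C(y+\Theta).$$

*Proof.* Let $\Gamma=\max_{k\le T+1}|g_k|_p/S_k$, which is finite. We have $S_{k-l}\le\omega^{-l}S_k$ and $\varrho/\omega\le\sqrt\varrho$. Unrolling the first equation of (20) and using (19) gives
$$|v_k|_p\le CQ_k,\qquad Q_k:=y\varrho^{k-1}+\delta\Gamma S_k .$$

Next write
$$z_{k+1}=(I-\lambda W)z_k+\lambda\theta Wv_k+\big[\xi_k-\lambda(g_k-\mathbb E_kg_k)\big].$$
The bracket is a martingale difference with $L^p$ norm at most $CQ_k$. On the invariant subspace $q^\perp$, the matrix $I-\lambda W$ has norm at most $1-\delta\sigma\le\omega^2$. Lemma A.2 yields
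$$\begin{aligned}|u_k|_p&\le y\omega^{k-1}+C\delta\sum_{i<k}\omega^{2(k-1-i)}Q_i+C\Big(\sum_{i<k}\omega^{2p(k-1-i)}Q_i^p\Big)^{1/p}\\&\le Cy\omega^{k-1}+C\delta^{1-1/p}\Gamma S_k .\end{aligned}$$

For the slow component, (16) gives $|q^Tg_i|=|(G_iq)^Tg_i|\le C\sqrt\mu\,\|g_i\|$. By (20), (17) and Lemma A.2,
$$\begin{aligned}|w_k-w_1|_p&\le C\delta\sqrt\mu\,\Gamma\sum_{i\le T}S_i+C\Big(\sum_{i\le T}Q_i^p\Big)^{1/p}\\&\le Cy+C\Gamma\big(\Theta+y\sqrt\mu+y\delta^{1-1/p}\big).\end{aligned}$$

Finally, $g_k=w_kG_kq+G_k(u_k-\theta v_k)$. The three estimates give $|g_k|_p\le(C+o(1)\Gamma)S_k$. Thus $\Gamma\le C+o(1)\Gamma$, so $\Gamma$ is bounded and the lemma follows. ∎

We now isolate the leading term of $w_{T+1}$. The vectors $\zeta_k=(G_k-W)q/\sqrt\mu$ are independent, identically distributed and centered. By (16),
$$\|\zeta_k\|\le C,\qquad \mathbb E\|\zeta_k\|^2=1-\mu,\qquad |q^T\zeta_k|\le C\sqrt\mu. \tag{21}$$
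Define
$$\bar v_1=0,\qquad \bar v_{k+1}=-h\zeta_k+\gamma\Pi_{j_k}\bar v_k,\qquad D_k=\gamma\sum_{i=1}^kq^T\Pi_{j_i}\bar v_i .$$
Conditioning on all the indices $j_i$ shows that $\mathbb ED_k=0$. We measure the rest of the state by $R_k=(\|u_k\|+\|v_k\|)/\sqrt t$.

**Lemma A.5.** *We have $\mathbb E|D_k|\le C\Theta$ for $k\le T$. For every initial state, the error $\mathcal E=|w_{T+1}-(1+D_T)w_1|+R_{T+1}$ satisfies*
$$\mathbb E\,\mathcal E\le(C\chi+o(1))\,t\,|w_1|+C\sqrt t\,R_1 .$$

*Proof.* By (19), $|\bar v_k|_p\le Ch$. By Lemma A.2, the martingale $\tilde D_k=\theta\sum_{i\le k}q^T(n\Pi_{j_i}-I)\bar v_i$ satisfies $|\tilde D_k|_p\le C\Theta$. Summing the identity
$$\theta(n\Pi_{j_i}-I)\bar v_i=\gamma\Pi_{j_i}\bar v_i+\theta(\bar v_{i+1}-\bar v_i+h\zeta_i)$$
and using (21) gives
$$|\tilde D_k-D_k|_p\le Ch+C\chi t. \tag{22}$$
Since $h\le t^4$, this proves the first claim. By linearity, it suffices to prove the second claim in two cases.

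*Case 1: $(x_1,v_1)=(q,0)$.* We have
$$g_k-\sqrt\mu\,\zeta_k=(w_k-1)G_kq+G_k(u_k-\theta v_k)+\mu q .$$
By Lemma A.4 with $y=0$, its $L^p$ norm is at most $C\sqrt\mu(\Theta+\delta^{1-1/p})$. By (19), $|v_k-\bar v_k|_p\le Ch(\Theta+\delta^{1-1/p})$. Now
$$w_{T+1}-1-\tilde D_T=-\lambda\sum_{k\le T}q^Tg_k+\theta\sum_{k\le T}q^T(n\Pi_{j_k}-I)(v_k-\bar v_k).$$
The first term has $L^p$ norm at most $CT\delta\mu=C\chi t$. The second has $L^p$ norm $o(t)$, by Lemma A.2 and (18). Also $\mathbb ER_{T+1}\le C\sqrt{\mu/t}\le Ct^{3/2}$. Together with (22), this gives $\mathbb E\,\mathcal E\le(C\chi+o(1))t$.

*Case 2: $w_1=0$ and $y=1$.* Here $\sqrt t\,R_1=1$. By (17), $\omega^T\le\exp(-\sigma/(2\sqrt\mu))\le C\sqrt\mu$. Lemma A.4 gives $\mathbb E|w_{T+1}|\le C$ and $\mathbb ER_{T+1}\le C\sqrt{\mu/t}\le C$. ∎

To describe the law of $D_T$, put
$$Y_j=-\frac{\gamma\,q_j}{\gamma-1}\sum_{i\ge0}\gamma^{-i}(\zeta_{i+1})_j\qquad(1\le j\le n).$$
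Let $Y$ be $Y_j$ for an independent uniform index $j$. Its law does not depend on $\delta$. By (21), $|Y|\le C$, $\mathbb EY=0$ and $\mathbb EY^2\ge\sigma^2(1-\mu)/n$. Hence $\mathbb EY^+=\mathbb EY^-\ge c$, and so
$$\mathbb P(Y\le-c)\ge c,\qquad c\le\Lambda_\pm:=\mathbb E[(Y^\pm)^\alpha]\le C. \tag{23}$$

Call $\psi\in C^3(\mathbb R)$ a *test function* if $\psi(0)=\psi'(0)=0$ and $\psi',\psi'',\psi'''$ are bounded. Then $|\psi(y)|\le C\min\{|y|,y^2\}$. Since $1<\alpha<2$, the series
$$\Phi_\psi(h)=\sum_{N\in\mathbb Z}(h\gamma^N)^{-\alpha}\,\mathbb E\,\psi(h\gamma^NY)$$
converges absolutely, with $|\Phi_\psi|\le C$. It is periodic in $\log h$, as in Martin-Löf's limit theorem for the St. Petersburg game [15].

**Lemma A.6.** *For every test function $\psi$,*
$$\mathbb E\,\psi(D_T)=\frac{(n-1)^2}{n}\,t\,\Phi_\psi(h)+o(t).$$

*Proof.* Let $N_k$ be the largest $N$ with $j_k=\dots=j_{k+N-1}$. It is independent of $j_k$, and $\mathbb P(N_k=N)=(n-1)n^{-N}$. Let $\iota_k$ be the indicator that a run starts at time $k$, meaning that $k=1$ or $j_k\ne j_{k-1}$.

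Put $\zeta_0=0$. If a run starts at time $k$ on coordinate $j$, then $(\bar v_k)_j=-h(\zeta_{k-1})_j$. Following the recursion through the run shows that its total contribution to $D$ is
$$Z_k=-\frac{h\gamma\,q_{j_k}}{\gamma-1}\sum_{i=0}^{N_k-1}\big(\gamma^{N_k-i}-1\big)(\zeta_{k-1+i})_{j_k}.$$
We define $Z_k$ by this formula for every $k$. Both $Z_k$ and the contribution of any part of the run are at most $Ch\gamma^{N_k}$ in absolute value. As $n=\gamma^\alpha$,
$$\mathbb E\min\{|Z_k|,Z_k^2\}\le C\sum_{N\ge1}n^{-N}\min\{h\gamma^N,h^2\gamma^{2N}\}\le Ch^\alpha. \tag{24}$$

The sum $\hat D=\sum_{k\le T}\iota_kZ_k$ differs from $D_T$ only by completing the last run. Therefore
$$\mathbb E|\hat D-D_T|\le Ch\sum_{l\ge1}\sum_{N>l}\rho^N\le Ch=o(t).$$
Since $\psi$ is Lipschitz, we may replace $D_T$ by $\hat D$. Telescoping over the runs gives
$$\psi(\hat D)=\sum_{k\le T}\iota_k\big[\psi(D_{k-1}+Z_k)-\psi(D_{k-1})\big].$$

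Differentiation in $a$ shows that
$$|\psi(a+z)-\psi(a)-\psi'(a)z-\psi(z)|\le C|a|\min\{|z|,z^2\}.$$
The variable $D_{k-1}$ depends only on $j_1,\dots,j_{k-1}$ and $\zeta_1,\dots,\zeta_{k-2}$, so it is independent of $Z_k$. By Lemma A.5 and (24), the remainders contribute at most $CT\Theta h^\alpha=o(t)$ in expectation.

The terms $\iota_k\psi'(D_{k-1})Z_k$ have mean zero, as one sees by conditioning on all the $j_i$ and on $\zeta_1,\dots,\zeta_{k-2}$. For $k\ge2$, the indicator $\iota_k$ has mean $1-1/n$ and is independent of $Z_k$, and $Z_k$ has the law of $Z_2$. Each $\mathbb E\psi(Z_k)$ is $O(h^\alpha)=o(t)$. Thus
$$\mathbb E\,\psi(D_T)=T(1-1/n)\,\mathbb E\,\psi(Z_2)+o(t).$$

On the event $\{N_2=N,\ j_2=j\}$ we have $|Z_2-h\gamma^NY_j|\le ChN$. Since $|\psi'(y)|\le C|y|$, replacing $Z_2$ by $h\gamma^NY_j$ changes $\mathbb E\psi(Z_2)$ by at most $Ch^2\sum_NN\rho^N\le Ch^2$. Adding the terms with $N\le0$ costs at most $Ch^2\sum_{N\le0}(\gamma^2/n)^N\le Ch^2$. Hence
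$$\mathbb E\psi(Z_2)=(n-1)h^\alpha\Phi_\psi(h)+O(h^2).$$
Since $Th^2=o(t)$, the lemma follows. ∎

### Proof of Theorem 4.2(1)

Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-\frac32,\infty)$. Then $|1+y|\ge1+y+\psi(y)$ for all $y$.

With $c$ as in (23), some integer $N$ has $h\gamma^N\in[2/c,2\gamma/c)$. This term alone bounds $\Phi_\psi(h)$ below by a positive constant. By Lemma A.6, $\mathbb E|1+D_T|\ge1+2c_1t$ for some $c_1>0$.

Take $K$ large, so that $\chi$ is small. Lemma A.5 then gives, for every initial state,
$$\mathbb E\big[|w_{T+1}|-R_{T+1}\big]\ge(1+2c_1t)|w_1|-\mathbb E\,\mathcal E\ge(1+c_1t)\big(|w_1|-R_1\big).$$
Start at $x_0=q$ and apply this to successive blocks. We get $\mathbb E|w_{iT+1}|\ge(1+c_1t)^i$. Since $|w_k|\le(1+\theta)\|x_k\|+\theta\|x_{k-1}\|$ and $t/T=h^\alpha$, the claimed growth rate follows for $x_0=q$.

The starting points with a strictly smaller growth rate than the claimed one form a linear subspace. It is proper because it does not contain $q$. ∎

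### Proof of Theorem 4.4

**Step 1: comparing positive and negative jumps.** Suppose that $y\in\mathbb R^n$ has zero sum. It has at most $n-1$ positive entries, so Hölder's inequality gives
$$\sum_j(y_j^+)^\alpha\ge(n-1)^{1-\alpha}\Big(\sum_jy_j^+\Big)^\alpha=(n-1)^{1-\alpha}\Big(\sum_jy_j^-\Big)^\alpha\ge(n-1)^{1-\alpha}\sum_j(y_j^-)^\alpha .$$
By (21), the bounded vector $(Y_1,\dots,Y_n)$ is within $C\sqrt\mu$ of a vector with zero sum. Hence $\Lambda_+\ge(n-1)^{1-\alpha}\Lambda_--C\sqrt\mu$.

For a symmetric system, $\zeta_k$ has the same law as $-(I-2qq^T)\zeta_k=-\zeta_k+O(\sqrt\mu)$. In that case $\Lambda_+=\Lambda_-+O(\sqrt\mu)$. Under either hypothesis of the theorem, (23) now gives
$$\Lambda_++\Lambda_-\cos\pi\alpha\ge c. \tag{25}$$

**Step 2: a contracting moment.** For $0<\kappa<\frac12$, smooth the convex function $\max\{|1+y|,\kappa/2\}$ with a symmetric mollifier of radius $\kappa/4$, and call the result $F$. Then $F(y)\ge\max\{|1+y|,\kappa/2\}$ everywhere. Moreover $F(y)=|1+y|$ when $|1+y|\ge\kappa$, and $F(y)\le\kappa$ otherwise. For $0<r<1$,
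$$\psi(y)=\frac{F(y)^r-1}{r}-y$$
is a test function. Put $J_\pm=\int_0^\infty\psi(\pm y)y^{-\alpha-1}dy$. For every $h_0>0$, Fubini's theorem gives
$$\int_{h_0}^{\gamma h_0}\Phi_\psi(h)\frac{dh}h=\int_0^\infty\frac{\mathbb E\,\psi(yY)}{y^{\alpha+1}}\,dy=\Lambda_+J_++\Lambda_-J_- .$$

Let $r\to0$ and then $\kappa\to0$. Dominated convergence and Lemma A.3 give $J_+\to-J$ and $J_-\to-J\cos\pi\alpha$. By (23) and (25), we can fix $\kappa$ and $r$, independently of the system, so that the integral is at most a negative constant.

Since $|\Phi_\psi|\le C$, there is $c>0$ such that $\Phi_\psi(\delta\sqrt\mu)\le-c$ for a fraction at least $c$ of each interval $[\delta_0,\gamma\delta_0]$. For such $\delta$, Lemma A.6 and $\mathbb ED_T=0$ give
$$\mathbb E[F(D_T)^r]=1+r\,\mathbb E\psi(D_T)\le1-4c_2t \tag{26}$$
for a constant $c_2>0$.

**Step 3: contraction of the whole state.** Let $V_k=|w_k|+R_k$, which is a norm of $(x_k,v_k)$. We claim that for $K$ large,
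$$\mathbb E[V_{T+1}^r]\le(1-c_2t)V_1^r. \tag{27}$$
By homogeneity, assume that $V_1=1$. We have $V_{T+1}\le|w_1||1+D_T|+\mathcal E$.

*Case 1: $|w_1|<\frac12$.* Lemma A.5 gives $\mathbb EV_{T+1}\le\frac12+o(1)\le\frac34$. Jensen's inequality then yields (27), because $t\to0$.

*Case 2: $|w_1|\ge\frac12$.* Here $|w_1|F(D_T)\ge\kappa/4$. Concavity of the $r$-th power gives $V_{T+1}^r\le|w_1|^rF(D_T)^r+C\mathcal E$. Also $\frac12\le|w_1|^r\le1-rR_1$. By (26) and Lemma A.5,
$$\mathbb E[V_{T+1}^r]\le1-rR_1-2c_2t+(C\chi+o(1))t+C\sqrt t\,R_1 .$$
This is at most $1-c_2t$ when $K$ is large and $\mu$ is small, which proves (27).

**Step 4: iteration.** Start the algorithm at $x_0$ with $v_1=0$. Lemma A.5 gives $\mathbb EV_{T+1}\le C\|x_0\|$, and (27) applies to every later block. Inside a block that starts at time $k_0$, Lemma A.4 and homogeneity give
$$\mathbb E_{k_0}\|x_k\|\le C\big(|w_{k_0}|+\|u_{k_0}\|+\|v_{k_0}\|\big).$$
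The right side is at most $C\|x_0\|$ in the first block and at most $CV_{k_0}$ in every block. Jensen's inequality and $t/T=h^\alpha$ now give (9). Markov's inequality and the Borel–Cantelli lemma give the almost sure rate. This proves part 1.

**Step 5: all step sizes when $\alpha$ is near 2.** Take $r=\frac12$ and $\kappa=\frac14$. Then $\psi(y)\le-cy^2$ for $|y|\le\frac12$, and $\psi(y)\le C|y|$ for all $y$. For $\alpha\in[\frac32,2)$, the bounds $|Y|\le C_1$ and $\mathbb EY^2\ge c$ hold with constants depending only on $m,n,\sigma$. Splitting the series at $h\gamma^N=1/(2C_1)$ gives
$$\Phi_\psi(h)\le-c\sum_{h\gamma^N\le1/(2C_1)}(h\gamma^N)^{2-\alpha}+C\sum_{h\gamma^N>1/(2C_1)}(h\gamma^N)^{1-\alpha}\le-\frac{c'}{2-\alpha}+C',$$
where $c',C'$ depend only on $m,n,\sigma$. For $\alpha$ close enough to $2$, this is at most $-1$ for every $h$. Then (26) holds throughout the window, and Steps 3 and 4 prove part 2. ∎

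## References

[1] S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.* 6 (1954).

[2] S. J. Alderman, R. W. Luikart and N. F. Marshall. Randomized Kaczmarz with geometrically smoothed momentum. arXiv:2401.09415.

[3] J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

[4] L. Arnold, H. Crauel and V. Wihstutz. Stabilization of linear systems by noise. *SIAM J. Control Optim.* 21 (1983).

[5] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36 (1965).

[6] R. Bollapragada, T. Chen and R. Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553.

[7] J. A. De Loera, J. Haddock and D. Needell. A sampling Kaczmarz–Motzkin algorithm for linear feasibility. *SIAM J. Sci. Comput.* 39 (2017).

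[8] S. Garg and M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609.

[9] E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

[10] M. Gürbüzbalaban, U. Şimşekli and L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952).

[12] D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.* 35 (2010).

[13] J. Liu and S. J. Wright. An accelerated randomized Kaczmarz algorithm. *Math. Comp.* 85 (2016).

[14] N. Loizou and P. Richtárik. Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods. arXiv:1712.09677.

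[15] A. Martin-Löf. A limit theorem which clarifies the "Petersburg paradox". *J. Appl. Probab.* 22 (1985).

[16] M. S. Morshed and M. Noor-E-Alam. Heavy ball momentum induced sampling Kaczmarz Motzkin methods for linear feasibility problems. arXiv:2009.08251.

[17] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.* 6 (1954).

[18] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4 (1964).

[19] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15 (2009).
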